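# ONE STATE IS NOT ENOUGH FOR OPTIMAL ONLINE DISCREPANCY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many algorithms for online discrepancy minimization are *single-state walks*. They store the signed sum plus an optional Gaussian offset, and they treat an incoming vector according to its norm and its inner product with that state. The self-balancing, Gaussian fixed-point and logistic walks all have this form. We determine the best discrepancy in this class against an oblivious adversary. Every fully signed single-state walk, even one tuned to the horizon $T$, has discrepancy $\Omega(\log T)$ on some sequence of unit vectors. Hence the self-balancing walk is optimal in the class, and no choice of transition probabilities attains the order $\sqrt{\log T}$ that is possible with three coupled states. If an expected fraction $\zeta\in[1/T,1/2]$ of the coefficients may be zero, the optimal order is $\sqrt{\log T\,\log(1/\zeta)}$, and the Gaussian fixed-point walk attains it. We also show that the unadjusted logistic walk, recently conjectured to be optimal, has discrepancy $\Omega(\sqrt T)$ on two alternating vectors in the plane.

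## 1 INTRODUCTION

An oblivious adversary chooses $v_1,\dots,v_T\in\mathbb R^d$ of Euclidean norm at most one and reveals them in order. An online algorithm gives $v_t$ a coefficient $\delta_t\in\{-1,+1\}$ before seeing $v_{t+1}$. Its discrepancy is the largest $\ell_\infty$ norm of the sums $\mathbf w_t=\sum_{s\le t}\delta_sv_s$. Balancing games of this kind go back to Spencer (1977).

Alweiss et al. (2021) obtained discrepancy $O(\log(dT))$ with the self-balancing walk, whose bias is linear in $\langle\mathbf w_{t-1},v_t\rangle$. They asked whether a variant of it achieves the square root of this bound. Kulkarni et al. (2024) showed that the optimal order over all online algorithms is $\sqrt{\log T}$, and Aden-Ali (2026) attained it in linear time by coupling three walks. Altschuler & Tikhomirov (2026) combined that coupling with a compactly supported Metropolis walk, in the style of Smirnov & Vershynin (2026), to treat sparse vectors.

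One walk suffices if the set of coefficients is enlarged. Liu et al. (2022) reached the order $\sqrt{\log(dT)}$ with coefficients in $\{-1,0,1\}$ or in $\{-1,1,2\}$. Anonymous (2026) did so with a Metropolis-adjusted logistic rule, which also uses zeros. That paper reports good experimental results for the fully signed, unadjusted rule. Its Conjecture 4.1 states that this rule, or a closely related fully signed one, is optimal.

The closest earlier negative result is the parity obstruction of Liu et al. (2022): a chain with steps $\pm1$ cannot preserve a Gaussian exactly. This excludes one method of proof, but gives no lower bound on discrepancy. Aden-Ali (2026) mentions a search for proof barriers to variants of the self-balancing walk, without stating a lower bound. To our knowledge, the best lower bound for the class considered here was the general $\Omega(\sqrt{\log T})$ of Kulkarni et al. (2024).

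We turn parity into a tight lower bound. A coordinate that makes an even number of steps $\pm\gamma$ keeps its value modulo $2\gamma$, which we call its *phase*. Suppose the adversary can produce a new coordinate whose mean, given the phase, is $\kappa$. Since the phase never decays, this can be repeated $J$ times, and the normalized sum of the new coordinates has conditional mean $\kappa\sqrt J$. We show that $|\kappa|\ge e^{-O(R)}$ can be arranged for every walk that stays within distance $R$ in each fixed direction. The proof has three steps:

1. A reset procedure makes a coordinate forget everything except its phase.
2. Resetting the sum of two coordinates necessarily leaks the phase of one into an odd moment of the other.
3. A bounded rule with nonzero slope is nonlinear, and its nonlinearity converts that moment into a mean.

Algorithm 1 defines the class. Its parameters are a number $b\ge0$ and nonnegative Borel functions $p_{-1},p_0,p_1$ that sum to one. They may depend on $T$ and $d$. We assume no continuity, monotonicity or symmetry.

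> **Algorithm 1** SINGLESTATEWALK$(b,p)$
>
> $\mathbf x_0\sim\mathcal N(0,b^2I_d)$
> **for** $t=1,\dots,T$ **do**
> &emsp; Set $\delta_t\leftarrow i$ with probability $p_i(\langle\mathbf x_{t-1},v_t\rangle,\|v_t\|_2)$, for $i\in\{-1,0,1\}$
> &emsp; $\mathbf x_t\leftarrow\mathbf x_{t-1}+\delta_tv_t$
> &emsp; $\mathbf w_t\leftarrow\mathbf x_t-\mathbf x_0$

The walk is *fully signed* if $p_0=0$. It is *$\zeta$-lazy* if the expected number of zero coefficients is at most $\zeta T$ on every sequence of $T$ unit vectors.

**Theorem 1.1.** *There are absolute constants $c,T_0>0$ such that, for every $T\ge T_0$ and every fully signed single-state walk on $\mathbb R^T$, some fixed sequence of $T$ unit vectors gives*
$$\Pr\big[\|\mathbf w_T\|_\infty\ge c\log T\big]\ge1-e^{-\sqrt T}.$$

**Theorem 1.2.** *For $\zeta$-lazy walks with $0\le\zeta\le1/2$, the same holds with $c\log T$ replaced by*
$$c\sqrt{\log T\cdot\log\min\{T,1/\zeta\}}.$$
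*For every such $\zeta$, some $\zeta$-lazy single-state walk on $\mathbb R^T$ has discrepancy at most a constant times this quantity on every input, with probability at least $1-1/T$.*

The unadjusted logistic walk with parameter $\beta>1$ is the fully signed walk with $b=\beta/2$ and $p_1(s,r)=\operatorname{sigmoid}(-4s/(\beta^2-r^2))$, where $\operatorname{sigmoid}(x)=1/(1+e^{-x})$.

**Theorem 1.3.** *Fix $\beta>1$ and $\delta\in(0,1)$. There is $c_{\beta,\delta}>0$ such that, for all large $T$, two unit vectors in $\mathbb R^2$, presented alternately, force the unadjusted logistic walk to have $\|\mathbf w_T\|_\infty\ge c_{\beta,\delta}\sqrt T$ with probability at least $1-\delta$.*

Sections 2, 3 and 4 prove these theorems in order. Section 4 can be read on its own and shows the mechanism in its simplest form.

## 2 ANALYSIS

### 2.1 PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change from line to line, and $g$ is a standard Gaussian variable. In this section the walk is fully signed and all inputs are unit vectors, so the rule is described by $m(s)=p_1(s,1)-p_{-1}(s,1)$. The law of the signs depends only on the Gram matrix of the input. We may therefore run the same rule in any dimension.

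The adversary may use randomness independent of the walk; we fix it by averaging at the end. We always multiply each input by an independent fair sign. This replaces $m(s)$ by $(m(s)-m(-s))/2$, so we assume that **$m$ is odd**.

Given $\tau>0$, define the monic Hermite polynomials and the Ornstein–Uhlenbeck operators by
$$H_k(y)=\mathbb E(y+\mathrm i\tau g)^k,\qquad U_tf(y)=\mathbb Ef\big(ty+\sqrt{1-t^2}\,\tau g\big).$$
We use the standard identities $U_tH_k=t^kH_k$, $H_k'=kH_{k-1}$ and $H_iH_k=\sum_r\binom ir\binom kr r!\,\tau^{2r}H_{i+k-2r}$. Minkowski's inequality gives
$$|H_k(y)|\le(|y|+\tau\sqrt k)^k\qquad(y\in\mathbb C).\tag{1}$$

Expand $m=\sum_{i\text{ odd}}a_iH_i$ in $L^2(\mathcal N(0,\tau^2))$. Then, for real $s,y$ and $|\lambda|<1$,
$$|a_i|\le\frac1{\tau^i\sqrt{i!}},\qquad \mathbb E\,m(s+\tau g)=\sum_ia_is^i,\qquad U_\lambda m(y)=\sum_ia_i\lambda^iH_i(y).\tag{2}$$
The first two $s$-derivatives of $\mathbb E\,m(s+\sigma g)$ are bounded by $1/\sigma$ and $2/\sigma^2$, and its derivative in $\sigma^2$ is half the second $s$-derivative. Hence, for $|\lambda|\le1/2$,
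$$|\mathbb E\,m(s+\sigma g)|\le|s|/\sigma,\qquad |U_\lambda m(y)-\lambda a_1y|\le C\lambda^2(1+y^2/\tau^2).\tag{3}$$

We also need two forms of the fact that smallness of a holomorphic function propagates.

**Lemma 2.1.** *Let $f_1,f_2$ be holomorphic near the disc $|z|\le4\rho$ and bounded on it by $B\ge1$.*

*(a) If $|f_1|\le\delta$ on $[0,\rho]$, then $|f_1|\le B\delta^c$ on $|z|\le2\rho$.*

*(b) If $|f_1f_2|\le\delta$ on $[0,\rho]$ and $|f_1(0)|\ge1/8$, then $|f_2|\le2B^2\delta^c$ on $[0,\rho]$.*

Lemmas 2.1–2.3 are proved in Appendix A.

### 2.2 EXPERIMENTS AND GAUSSIAN MODES

An *experiment of length $\ell$* is a random list of at most $\ell$ inputs together with a random unit vector $u$, all chosen independently of the walk. If $\mathbf x$ is the final state, the *output* is $\langle\mathbf x,u\rangle$ and the *displacement* is $\langle\mathbf x-\mathbf x_0,u\rangle$. Both have symmetric laws. Independently chosen experiments in orthogonal subspaces evolve independently.

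**Lemma 2.2.** *Suppose an experiment of length $\ell$ has output $Z$ with $\mathbb EZ^2=\tau^2>0$ and $\mathbb EZ^4\le\kappa\tau^4$. For $0<\delta<1$, some experiment of length $C\kappa\ell/\delta^2$ has an output within total variation distance $\delta$ of $\mathcal N(0,\tau^2)$, with fourth moment at most $6\tau^4$. The same holds for displacements.*

The experiment with a single input $u$ provides a starting point. Its output satisfies $\mathbb EZ^2\ge\mathbb E(|bg|-1)^2\ge(1-2/\pi)\max\{1,b^2\}$. So it has $\tau\ge1/2$ and $\kappa\le C$.

A *mode* is the direction $u$ of a preliminary experiment, run in a subspace of its own. The *value* of a direction is the inner product of the state with it. In an *ideal experiment* we pretend to have independent *Gaussian modes*, whose initial values have law exactly $\mathcal N(0,\tau^2)$. Replacing them by the modes of Lemma 2.2 gives a real experiment, with total variation error at most $\delta$ per mode.

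Let $v$ be a combination of modes with $\|v\|_2<1$. A *step along $v$* presents the input $v+(1-\|v\|_2^2)^{1/2}e'$, where $e'$ is a new Gaussian mode that is never used again. A step along $\lambda e$, for a unit direction $e$, changes the value of $e$ by the Markov operator
$$P_\lambda f(y)=\frac{f(y+\lambda)+f(y-\lambda)}2+U_\lambda m(y)\,\frac{f(y+\lambda)-f(y-\lambda)}2.\tag{4}$$

**Lemma 2.3.** *Let $\tau\ge1/2$ and $1\le t\le100\tau^2$. There is $k\le e^{C\sqrt t}$ with $\lambda:=\sqrt{t/k}\le1/2$ such that the chain with operator $P_\lambda$ and $Y_0\sim\mathcal N(0,\tau^2)$ satisfies:*

*(a) $\|Y_k\|_{L^2}\ge\sqrt t/3$ if $|a_1|t\le1$;*

*(b) $\|Y_k-Y_0\|_{L^2}\ge\min\{\sqrt t,\tau\}/3$ in all cases.*

### 2.3 EXPONENTIAL TAILS BY INDUCTION

The core of the proof is that some output always has an exponential tail.

**Proposition 2.4.** *There are absolute constants $K,L$ such that, for every $n\in\{1,2,4,\dots\}$, some experiment of length $e^{Ln}$ has output $Z$ with $\Pr[|Z|\ge n]\ge e^{-Kn}$.*

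We take $K$ large, and then $L$ large in terms of $K$. Until the proposition is proved, $c$ and $C$ depend on neither. The case $n=1$ follows by applying Lemma 2.2 to the single-input experiment.

Assume the claim for $n$. We call a mode prepared by the corresponding experiment a *tail mode*, and allow tail modes in ideal experiments. Put
$$R=2n,\qquad\varepsilon=e^{-KR}.$$
Until the end of Subsection 2.6, suppose for a contradiction that
$$\Pr[|Z|\ge R]<\varepsilon\quad\text{for the output $Z$ of every experiment of length $e^{LR}$.}\tag{5}$$

We first find a variance at which the smoothed rule has a noticeable slope.

**Lemma 2.5.** *There is an experiment whose parameters in Lemma 2.2 satisfy $\kappa\ell\le e^{CR}$ and $1/2\le\tau\le\sqrt R$, such that $|a_1|\ge1/(100\tau^2)$ for this $\tau$.*

*Proof.* Start with the single-input experiment. Given parameters $\tau_i,\kappa_i,\ell_i$, stop if $\tau_i^2>R$ or if the bound on $a_1$ holds at $\tau_i$.

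Otherwise run the chain of Lemma 2.3(a) with $t=100\tau_i^2$, preparing its $k+1\le e^{C\tau_i}$ Gaussian modes by Lemma 2.2. The real and ideal outputs both have fourth moment at most $C(\tau_i+k)^4$. Accuracy $e^{-C'\tau_i}$ per mode, with $C'$ large, therefore makes their second moments differ by at most $\tau_i^2$. The new experiment has
$$\tau_{i+1}\ge2\tau_i,\qquad\kappa_{i+1}\le e^{C\tau_i},\qquad\ell_{i+1}\le e^{C\tau_i}\kappa_i\ell_i.$$
By geometric growth the process stops, with $\kappa_i\ell_i\le e^{C\sqrt R}$. If it stopped with $\tau_i^2>R$, Lemma 2.2 would give an experiment of length $e^{CR}$ whose output exceeds $R$ with probability at least $e^{-CR}$. This contradicts (5). □

Fix this $\tau$. Every ideal experiment below uses at most $M=e^{CKR}$ steps and modes. It can be implemented with total variation error $\varepsilon$ and length at most $M(1+e^{Ln}+e^{CR}M^2\varepsilon^{-2})$, which is at most $e^{LR}$ for large $L$. So at any fixed stage of these ideal experiments, every fixed unit combination $u$ of modes satisfies
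$$\Pr[|\langle\mathbf x,u\rangle|\ge R]\le2\varepsilon.\tag{6}$$
Subsections 2.4–2.6 take place entirely in ideal experiments.

### 2.4 RESETTING A COORDINATE

Put $\gamma=1/30$ and let $h\in\{\gamma,\sqrt2\gamma\}$. Write $[x]$ for the representative of $x$ modulo $2h$ in $[-h,h)$. We construct a procedure that makes the value $X$ of a unit direction $e$ forget everything except $[X]$. As in the lower bound of Kulkarni et al. (2024), the adversary guesses the state and plays orthogonally to its guess.

By the induction hypothesis, symmetry and (5), the initial value $Z$ of a tail mode lies in $[n,2n)$ with probability at least $e^{-Kn}/4$. Fix $z^*\ge n$ with $\Pr[|Z-z^*|\le1]\ge e^{-Kn}/(4n)$.

A *round* takes a new tail mode $f$ and a uniformly random integer $i$ with $|2hi|\le R+h$. It starts from the guess $(X^*,Z^*)=(2hi,z^*)$ and repeats the following $2|i|$ times: step along $he+\lambda f$ with $\lambda=-hX^*/Z^*$, then update the guess as if the sign had been $-\operatorname{sgn}i$.

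The guess $X^*$ moves monotonically to zero and $Z^*$ increases, so $|\lambda|\le3h$. Suppose the round starts with $X=[X]+2hi$ and $|Z-z^*|\le1$. While the signs agree with the guess, the inner product of the state with $he+\lambda f$ equals $h[X]+\lambda(Z-z^*)$. Its absolute value is at most $4h<1/5$. The Gaussian noise in the step has standard deviation at least $2/5$. By (3), the next sign agrees with the guess with probability at least $1/4$.

Thus one round sends any $X\in[-R,R]$ to $[X]$ with probability at least $q:=e^{-CKR}$. A *reset* consists of $N_0=\lceil2KR/q\rceil$ independent rounds. It makes an even number of steps, and it acts on $X$ by a Markov kernel $Q_h$ that preserves $[X]$ and commutes with $X\mapsto-X$.

**Lemma 2.6.** *Let $X$ be the value of $e$ just before a reset. If $[X]$ has density at most $C$, then*
$$\mathbb E\,\|Q_h(X,\cdot)-Q_h([X],\cdot)\|_{\rm TV}\le C\tau\varepsilon.$$

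*Proof.* Run the rounds from both $X$ and $[X]$. Call a round good if both chains begin it in $[-R,R]$. The first chain satisfies (6). The law of $[X]$ is at most $C\tau$ times that of a Gaussian mode, so the second satisfies (6) with an extra factor $C\tau$. By Markov's inequality, at least half the rounds are good except with probability $C\tau\varepsilon$.

Use Doeblin's coupling: in each good round an independent coin of bias $q$ sends both chains to $[X]$, and chains that have met move together. The first $\lceil N_0/2\rceil$ coins all fail with probability at most $\varepsilon$. □

### 2.5 THE PHASE LEAKS

Fix a Gaussian mode $e_1$. Its *phase* $\theta\in\mathbb T=\mathbb R/2\gamma\mathbb Z$ is its initial value modulo $2\gamma$. Since $\tau\ge1/2$, the density of $\theta$ relative to the uniform probability measure lies in $[1/2,2]$. A *cycle* consists of the following operations.

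1. Reset $e_1$ with $h=\gamma$. Call its new value $X$.
2. Take a new Gaussian mode $e_2$, with value $G$. Toss a fair coin, and on heads step along $\gamma(e_1+e_2)$.
3. Reset $(e_1+e_2)/\sqrt2$ with $h=\sqrt2\gamma$. Let $S$ be the resulting sum of the values of $e_1$ and $e_2$.
4. On heads, step along $\gamma e_1$.

A cycle preserves the value of $e_1$ modulo $2\gamma$. Operations 2 and 3 preserve the difference of the two values, so the final value of $e_2$ is $Y=(S+G-X)/2$.

Put $\mu_\theta=Q_\gamma([\theta],\cdot)$. For $a\in\mathbb T$ there are two classes $s$ modulo $4\gamma$ with $s\equiv a\pmod{2\gamma}$. Let $\pi_a$ be the average over these two classes of $Q_{\sqrt2\gamma}([s/\sqrt2],\cdot)$, dilated by $\sqrt2$. The coin chooses between the classes uniformly.

Lemma 2.6 applies to both resets, with the density bounds supplied by $\theta$ and $G$. Hence in each of a sequence of cycles, $(\theta,X,G,S)$ is within total variation distance $C\tau\varepsilon$ of the following model:
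$$G\text{ is independent of }(\theta,X),\qquad X\mid\theta\sim\mu_\theta,\qquad S\mid(\theta,X,G)\sim\pi_{\theta+G}.\tag{7}$$
The measures $\mu_a$ and $\pi_a$ are supported on $a+2\gamma\mathbb Z$, and $\pi_{-a}$ is the reflection of $\pi_a$ for almost every $a$. By (6), the events $|X|>R$, $|Y|>R$ and $|S|>2R$ have probability at most $C\tau\varepsilon$ in the model. Put $\xi=\pi/\gamma$.

**Lemma 2.7.** *There is an absolute constant $C_0$ such that, for large $K$, the model (7) satisfies*
$$\max_{|\omega|\le4\xi}\ \mathbb E\big|\mathbb E[\sin(\omega Y)\mid\theta]\big|\ge e^{-C_0R}.$$

*Proof.* Let $\delta$ be the larger of the left side and $\tau\varepsilon$. Call a quantity *small* if its absolute value is at most $e^{CR}\delta^c$. We show that $1$ is small. This gives $\delta\ge e^{-C_0R}$, which suffices because $\tau\varepsilon<e^{-C_0R}$ for large $K$. We may assume that $\delta$ is below any fixed constant.

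*Factorization.* Let $\hat\mu_\theta$ and $\hat\pi_a$ be the characteristic functions of the restrictions of $\mu_\theta$ and $\pi_a$ to $[-2R,2R]$. For $l\in\{-1,0,1\}$ define
$$\Pi_l(\theta,\omega)=\mathbb E_G\big[e^{\mathrm i(\omega+2l\xi)G}\,\hat\pi_{\theta+G}(\omega)\big].$$
Since $Y-G\in\gamma\mathbb Z$, we have $e^{2\mathrm i\xi Y}=e^{2\mathrm i\xi G}$. Therefore $\mathbb E[e^{\mathrm i(2\omega+2l\xi)Y}\mid\theta]$ equals $\overline{\hat\mu_\theta(\omega)}\,\Pi_l(\theta,\omega)$, up to a truncation error of mean absolute value at most $C\delta$. So $\mathbb E|\operatorname{Im}(\overline{\hat\mu_\theta}\,\Pi_l)|\le C\delta$ for $\omega\in[0,\xi]$.

Put $I_l=\operatorname{Im}(\Pi_l\overline{\Pi_0})$. Multiplying $\overline{\hat\mu_\theta}\,\Pi_l$ by the conjugate of $\overline{\hat\mu_\theta}\,\Pi_0$ gives
$$\mathbb E\int_0^\xi|\hat\mu_\theta(\omega)|^2\,|I_l(\theta,\omega)|\,d\omega\le C\delta.$$
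Outside a set of phases of probability $C\sqrt\delta$, the integral is at most $\sqrt\delta$ and $\hat\mu_\theta(0)\ge1/2$. Because $\tau^2\le R$, both $|\hat\mu_\theta|^2$ and $I_l$ extend to entire functions of $\omega$ bounded by $e^{CR}$ on $|\omega|\le4\xi$. Their product is thus $e^{CR}$-Lipschitz on $[0,\xi]$, so for these phases it is uniformly small there. By Lemma 2.1(b), so is $I_l$. Since $|I_l|\le1$ for all phases,
$$\|I_l(\cdot,\omega)\|_{L^2(\mathbb T)}\text{ is small for every }\omega\in[0,\xi].\tag{8}$$

*Fourier expansion in the phase.* Let $\phi(\omega)$ be the average of $\hat\pi_a(\omega)$ over uniform $a\in\mathbb T$. It is real for real $\omega$, and $\phi(0)\ge1/2$. The support of $\pi_a$ gives $e^{-\mathrm ik\xi a}\hat\pi_a(\omega)=\hat\pi_a(\omega-k\xi)$. Hence the $k$th Fourier coefficient of $\Pi_l(\cdot,\omega)$ is
$$\phi(\omega-k\xi)\,e^{-\tau^2(\omega+(k+2l)\xi)^2/2}.$$
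Fix $\omega\in[0,\xi]$ and put
$$z=e^{\mathrm i\xi\theta},\quad r=e^{-2\tau^2\xi^2},\quad\psi_k=\phi(\omega-k\xi)e^{-\tau^2(\omega+k\xi)^2/2},\quad F(z)=\sum_{k\in\mathbb Z}\psi_kz^k.$$
The function $F$ has real coefficients and is holomorphic on $\mathbb C\setminus\{0\}$. We have $\Pi_l=\rho_lF(r^lz)$, where $\rho_l=e^{-2\tau^2l\xi(\omega+l\xi)}$ lies between $e^{-CR}$ and $e^{CR}$.

For $l=\pm1$ let $E_l(z)=F(z)F(r^l/z)$. On the unit circle,
$$2\mathrm i\,I_l=\rho_l\big(F(r^lz)F(1/z)-F(r^l/z)F(z)\big)=\rho_l\big(E_l(r^lz)-E_l(z)\big).$$
Since $|r^{lk}-1|\ge1/2$ for $k\ne0$, (8) shows that $E_l-e_l^*$ is small in $L^2$, where $e_l^*=\sum_k\psi_k^2r^{lk}$ is the constant term of $E_l$.

*Comparing the two values of $l$.* We have the identity $E_1(z)F(r^{-1}/z)=E_{-1}(z)F(r/z)$, and $|F(r^{\pm1}/z)|\le e^{CR}$ on the unit circle. So $e_1^*F(r^{-1}/z)-e_{-1}^*F(r/z)$ is small in $L^2$. Its coefficients at $z^0$ and $z^{-1}$ are
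$$\psi_0(e_1^*-e_{-1}^*)\qquad\text{and}\qquad\psi_1(e_1^*r^{-1}-e_{-1}^*r).$$
Subtracting $r\psi_1$ times the first from $\psi_0$ times the second shows that $\psi_0\psi_1e_1^*(r^{-1}-r)$ is small. As $e_1^*\ge\psi_0^2$, the product $\psi_0^3\psi_1$ is small.

The Gaussian factors in $\psi_0$ and $\psi_1$ are at least $e^{-CR}$. Thus $\phi(\omega)^3\phi(\omega-\xi)$ is small throughout $[0,\xi]$. By Lemma 2.1(b), so is $\phi(\omega-\xi)$. At $\omega=\xi$ this says that $\phi(0)\ge1/2$ is small. □

Take a maximizing $\omega$ and put $\chi(\theta)=\operatorname{sgn}\mathbb E[\sin(\omega Y)\mid\theta]$. In the model (7), define a signed measure by
$$\nu(f)=\mathbb E\big[\chi(\theta)f(Y)\mathbf 1\{|Y|\le R\}\big].$$
For large $K$ we have $\nu(\sin(\omega\,\cdot))\ge e^{-C_0R}/2$. Now expand
$$\sin(\omega y)=e^{-\tau^2\omega^2/2}\sum_{k\text{ odd}}(-1)^{(k-1)/2}\,\frac{\omega^kH_k(y)}{k!}.$$
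By (1), for $D\ge1$ a term with $k>DR$ is at most $(8e\xi/\sqrt D)^k$ on $[-R,R]$. Fix an absolute $D$ so large that these terms sum to at most $e^{-C_0R}/4$. Since $\sum_k(4\xi R)^k/k!=e^{4\xi R}$, we obtain
$$R^{-k_*}|\nu(H_{k_*})|\ge e^{-CR}\qquad\text{for some odd }k_*\le DR.\tag{9}$$

### 2.6 FROM A HERMITE MOMENT TO A MEAN

Call a quantity *negligible* if its absolute value is at most $e^{CR}\varepsilon^c$. We will show that the left side of (9) is negligible.

We first locate the nonlinearity of the rule. Let $A=\inf_{i\ge3}|a_i|^{-1/i}$. The series $\sum a_is^i$ is bounded by one on the real line and $a_1\ne0$, so $A$ is finite. Evaluating the series at $s=A/2$ gives $|a_1|A\le4$. By (2), $|a_i|^{-1/i}\ge\tau\sqrt{i/e}$, so the infimum is attained at some odd $j\ge3$, and $j\le eA^2/\tau^2$. Together with Lemma 2.5, this gives
$$|a_j|=A^{-j},\qquad|a_i|\le4A^{-i}\ \text{ for all }i,\qquad cj\le A\le400\tau^2\le400R.\tag{10}$$
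Fix an absolute $D_1$ with $DR+j\le D_1R$. Put
$$\lambda_0=c_2A/R,\qquad N_1=\lfloor c_1R/\lambda_0\rfloor.$$
The absolute constant $c_1\le1/4$ is chosen in Lemma 2.9. The absolute constant $c_2\le10^{-4}$ is then taken so small that $N_1\ge4D_1R$. Note that $N_1\le CR^2$.

By (1), (2) and (10), $|a_iH_i(y)|\le(12R/A+2)^i\le(812R/A)^i$ for complex $|y|\le3R$. So the series (2) extends $U_\lambda m(y)$ holomorphically, and
$$|U_\lambda m(y)|\le1\qquad\text{for complex }|\lambda|\le4\lambda_0,\ |y|\le3R.\tag{11}$$

A *block* is an operator $U_tP_{\lambda_1}\cdots P_{\lambda_{N_1}}$ with $t\in[0,1]$ and all $\lambda_i\in[-\lambda_0,\lambda_0]$. The adversary can apply a block to a direction $e$. It replaces $e$ by $te+\sqrt{1-t^2}\,e'$ for a new Gaussian mode $e'$, and then steps along $\lambda_1e,\dots,\lambda_{N_1}e$. The identity is a block. Three blocks take a value $Y$ to a value $Y'$ with
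$$|Y'|\le|Y|+R+|G'|,\tag{12}$$
where $G'$ is a centered Gaussian of variance at most $\tau^2$.

Call a degree $k$ *$s$-silent* if $R^{-k}\nu(WH_k)$ is negligible, uniformly over all products $W$ of $s$ blocks.

**Lemma 2.8.** *Degree $1$ is $3$-silent.*

*Proof.* Run $J=\lceil\varepsilon^{-1/2}\rceil$ cycles with the same $e_1$. Apply $W$ to the mode $e_2$ of each cycle, taking its value $Y_i$ to $Y_i'$. Put $V_i=\chi(\theta)Y_i'\mathbf 1\{|Y_i|\le R\}$. By (12) and the comparison with (7),
$$\|V_i\|_{L^2}\le3R,\qquad|\mathbb EV_i-\nu(WH_1)|\le CR\tau\varepsilon.$$
The $Y_i'$ are the values of orthonormal directions. By (6), outside an event of probability $2(J+1)\varepsilon$, all $|Y_i|\le R$ and $|\sum_iY_i'|\le R\sqrt J$. The factor $\chi(\theta)$ is common to all cycles, so Cauchy–Schwarz gives
$$\Big|\frac1J\sum_i\mathbb EV_i\Big|\le\frac R{\sqrt J}+3R\sqrt{2(J+1)\varepsilon}\le CR\varepsilon^{1/4}.\qquad\square$$

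To pass between degrees, expand (4) on polynomials as $P_\lambda=I+\sum_{p\ge2\text{ even}}\lambda^pB_p$, where
$$B_pf=\frac{f^{(p)}}{p!}+\sum_{\substack{i+l=p\\ i,l\text{ odd}}}a_iH_i\,\frac{f^{(l)}}{l!}.$$

**Lemma 2.9.** *Let $1\le s\le3$, let $p\ge2$ be even, and let $k,pN\le4D_1R$. Let $\Gamma$ be the coefficient of $H_{k'}$ in $B_p^NH_k$. If $k$ is $s$-silent and*
$$\lambda_0^{(p-1)N}R^{k'-k}|\Gamma|\ge e^{-CR},\tag{13}$$
*then $k'$ is $(s-1)$-silent.*

*Proof.* We may assume $N\ge1$. Fix a product $W$ of $s-1$ blocks, and put $\nu_t=\nu WU_t$ for $t\in[0,1]$. By (6) and (7), $|\nu_t|$ has mass at most $C\tau\varepsilon$ outside $[-R,R]$. By (12) and Cauchy–Schwarz,
$$\int_{|y|>R}f\,d\nu_t\ \text{ is negligible whenever }\ |f(y)|\le e^{CR}(1+|y|/R)^{CR}\text{ on }\mathbb R.\tag{14}$$

Define
$$\mathcal E=\frac1\pi\int_0^\pi\frac{\sigma_1(1+\cos p\varphi)+\sigma_2(1-\cos p\varphi)}2\,\big(P_{z\lambda_0\cos\varphi}-I\big)\,d\varphi,$$
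$$\Phi(\sigma_1,\sigma_2,z)=R^{-k}\int_{|y|\le R}(I+\mathcal E)^{N_1}H_k\,d\nu_t.$$
For parameters in $[0,1]^3$, the operator $I+\mathcal E$ is an average of operators $P_\lambda$ with $|\lambda|\le\lambda_0$. Then $U_t(I+\mathcal E)^{N_1}$ is an average of blocks. By silence, (1) and (14), $\Phi$ is negligible on $[0,1]^3$.

Next let the parameters be complex, of modulus at most $4$. We use shrinking discs, as in Ovsyannikov's proof of the Cauchy–Kovalevskaya theorem. Write $\|f\|_\rho=\sup_{y\in\mathbb C,\,|y|\le\rho}|f(y)|$. For $\rho\le3R$ and $\Delta>0$, (11) and Cauchy's estimate give
$$\|\mathcal Ef\|_\rho\le C\lambda_0\|f'\|_{\rho+4\lambda_0}\le C\lambda_0\Delta^{-1}\|f\|_{\rho+4\lambda_0+\Delta},$$
with $C$ independent of $c_1$ and $c_2$. Iterate this $i\le N_1$ times with $\Delta=R/i$. Since $4\lambda_0N_1\le R$,
$$\binom{N_1}i\|\mathcal E^if\|_R\le\Big(\frac{eN_1}i\cdot\frac{C\lambda_0i}R\Big)^i\|f\|_{3R}\le(Cec_1)^i\|f\|_{3R}.$$
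Choose $c_1$ with $Cec_1\le1/2$. Summing over $i$ and using (1) gives
$$R^{-k}\|(I+\mathcal E)^{N_1}H_k\|_R\le e^{CR}.\tag{15}$$
Apply Lemma 2.1(a) in each of the three variables in turn. It shows that $\Phi$ is negligible on the unit polydisc. Hence every Taylor coefficient of $\Phi(\sigma,-\sigma,z)$ is negligible.

The integral $\frac1\pi\int_0^\pi\cos^i\varphi\cos p\varphi\,d\varphi$ vanishes for $i<p$ and equals $2^{-p}$ for $i=p$. So at $(\sigma,-\sigma,z)$ we have
$$\mathcal E=\sigma\big((z\lambda_0/2)^pB_p+\text{higher powers of }z\big).$$
The coefficient of $\sigma^Nz^{pN}$ in $R^{-k}(I+\mathcal E)^{N_1}H_k$ is therefore the polynomial
$$f=\binom{N_1}N(\lambda_0/2)^{pN}R^{-k}B_p^NH_k.$$
It has degree at most $CR$, and $\|f\|_R\le e^{CR}$ by (15). Thus (14) applies to it, and $\nu(WU_tf)$ is negligible for every $t\in[0,1]$.

Finally, $\nu(WU_tf)$ is a polynomial in $t$ of degree at most $CR$. Its coefficients are at most $e^{CR}$ times its supremum on $[0,1]$, so they are negligible. The coefficient of $t^{k'}$ is
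$$\binom{N_1}N(\lambda_0/2)^{pN}R^{-k}\,\Gamma\,\nu(WH_{k'}).$$
The claim follows from (13) and $\binom{N_1}N\lambda_0^N\ge(c_1R/(2N))^N\ge e^{-CR}$. □

*Proof of Proposition 2.4.* We reach degree $k_*$ from degree $1$ with at most three applications of Lemma 2.9. We repeatedly use $N!/R^N\ge e^{-R}$.

First take $p=j+1$. The top term of $B_pH_k$ is $a_jkH_{k+j-1}$. So the top coefficient of $B_p^NH_1$ has absolute value at least $A^{-jN}N!$, and the left side of (13) is at least $c_2^{jN}N!/R^N$. It follows that every degree $k\le D_1R$ with $k\equiv1\pmod{j-1}$ is $2$-silent.

There is such a degree within distance $j$ of $k_*$ on each side. To cover that distance we need only $N\le j$. In this range (10) gives $\lambda_0^{3N}\ge\lambda_0^{3j}\ge(cj/R)^{3j}\ge e^{-CR}$. For $p\le4$ it therefore suffices to check $R^{k'-k}|\Gamma|\ge e^{-CR}$.

Put $\alpha_1=a_1\tau^2$ and $\alpha_3=a_3\tau^6$, and write $(k)_i=k(k-1)\cdots(k-i+1)$. The Hermite product formula gives
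$$B_2H_k=a_1kH_k+\big(\tfrac12+\alpha_1\big)(k)_2H_{k-2},$$
$$B_4H_k=a_3kH_{k+2}+3a_3\tau^2(k)_2H_k+\frac{\alpha_1/6+3\alpha_3}{\tau^2}(k)_3H_{k-2}+\Big(\frac1{24}+\frac{\alpha_1}6+\alpha_3\Big)(k)_4H_{k-4}.$$

- If $|\alpha_1+1/2|\ge1/10$, descend to $k_*$ with $B_2$. For $k'=k-2N$ we have $|\Gamma|\ge10^{-N}(2N)!$.
- If $|\alpha_3|\ge1/100$, ascend to $k_*$ with $B_4$. For $k'=k+2N$ we have $|\Gamma|\ge(100R^3)^{-N}N!$.
- Otherwise both $1/24+\alpha_1/6+\alpha_3$ and $\alpha_1/6+3\alpha_3$ are below $-1/100$. Descend with $B_4$ to $k'=k-4N\in\{k_*,k_*+2\}$, where $|\Gamma|\ge100^{-N}(4N)!$. If necessary, descend by two more with $N=1$, where $|\Gamma|\ge1/(100R)$.

In every case (13) holds, so $k_*$ is $0$-silent. With (9), this gives $e^{-CR}\le e^{CR}e^{-cKR}$, which is false for large $K$. Hence (5) fails, and the induction is complete. □

### 2.7 SIGNED SUMS

From now on $K$ and $L$ are fixed absolute constants. Proposition 2.4 concerns the state, which includes $\mathbf x_0$. We next pass to the signed sum.

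**Lemma 2.10.** *There are absolute constants $K'\ge2$ and $n_0$ such that, for every power of two $n\ge n_0$, some experiment of length $e^{K'n}$ has displacement at least $n/2$ with probability at least $2e^{-K'n}$.*

*Proof.* Take $n_0=16K$. If $b^2\le n/(16K)$, then $\Pr[|\langle\mathbf x_0,u\rangle|\ge n/2]\le2e^{-2Kn}$. Proposition 2.4 and symmetry give the claim.

Otherwise $b\ge1$, and unused coordinates are exact Gaussian modes with $\tau=b$. Lemma 2.3(b) with $t=n/(16K)$ gives an experiment of length $e^{C\sqrt n}$ whose displacement has second moment at least $t/9$. The displacement is bounded by the length. A centered Gaussian of variance at least $t/9$ exceeds $n/2$ with probability at least $e^{-Cn}$. Apply Lemma 2.2 with $\delta$ equal to half this lower bound. □

**Lemma 2.11.** *Let $T$ be large and $1\le n\le\log T/(8K')$. Suppose a single-state walk, possibly lazy, has an experiment of length $e^{K'n}$ whose displacement is at least $n/2$ with probability at least $e^{-K'n}$. Then some fixed sequence of $T$ unit vectors in $\mathbb R^T$ gives $\|\mathbf w_T\|_\infty\ge c\sqrt{n\log T}$ with probability at least $1-e^{-\sqrt T}$.*

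*Proof.* A *group* consists of $k=\lfloor\log T/(8K'n)\rfloor$ independent copies in orthogonal subspaces. It has length at most $T^{1/4}$. With probability at least $T^{-1/8}$ all copies succeed. The displacement along the normalized sum of their directions is then at least $\sqrt k\,n/2\ge c\sqrt{n\log T}$.

Run $\lfloor T^{3/4}\rfloor$ independent orthogonal groups. Some group succeeds except with probability $e^{-\sqrt T}$. Fix the adversary's randomness so that this remains true.

Replace the direction of each group by its normalized projection onto the span of that group's inputs, when this projection is nonzero. This can only increase a positive displacement. Pad the input to length $T$ with new orthogonal vectors. The inputs span at most $T$ dimensions, so an isometry places them in $\mathbb R^T$ with the group directions along coordinate axes. □

*Proof of Theorem 1.1.* Apply Lemmas 2.10 and 2.11 with $n$ the largest power of two not exceeding $\log T/(8K')$. □

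## 3 LAZY STEPS

A zero coefficient changes the phase, which is how lazy walks escape Theorem 1.1. However, an experiment much shorter than $1/\zeta$ is unlikely to contain one.

*Proof of Theorem 1.2.* Put $\Lambda=\log\min\{T,1/\zeta\}$.

*Lower bound.* An experiment of length $\ell\le T$ has at most $2\zeta\ell$ zeros in expectation, because $\lfloor T/\ell\rfloor$ orthogonal copies of it fit into one input of length $T$.

Suppose $\Lambda\ge16K'n_0$, and let $n$ be the largest power of two not exceeding $\Lambda/(8K')$. Apply Lemma 2.10 to the fully signed rule that uses a fair sign in place of zero. The two walks can be coupled to agree until the first zero. So the lazy walk has displacement at least $n/2$ with probability at least
$$2e^{-K'n}-2\zeta e^{K'n}\ge e^{-K'n}.$$
Lemma 2.11 gives the claim, since $n\ge c\Lambda$.

If $\Lambda<16K'n_0$, use a single randomly signed input. Its coefficient is zero with probability at most $\zeta\le1/2$, so its displacement is $1$ with probability at least $1/4$. Apply Lemma 2.11 with $n=1$.

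*Upper bound.* For $\sigma\ge1/2$, the Gaussian fixed-point walk is a single-state walk that preserves $\mathcal N(0,\sigma^2I)$ and makes each coefficient zero with probability at most $e^{-\sigma^2}$ (Liu et al., 2022, Lemmas 2.2 and 2.3). For $\zeta\ge1/T$, take $\sigma^2=\log(1/\zeta)$. A union bound over times and coordinates gives discrepancy $O(\sigma\sqrt{\log T})$ with probability at least $1-1/T$.

For $\zeta<1/T$, use the self-balancing walk, with its probabilities clipped to $[0,1]$ in place of aborting. It is fully signed and has discrepancy $O(\log(dT/\delta))$ with probability at least $1-\delta$ (Alweiss et al., 2021, Theorem 1.1). □

## 4 THE UNADJUSTED LOGISTIC WALK

For the logistic rule, the phase is already visible in the alternating sum of the signs. A weak second coordinate can accumulate this sum.

*Proof of Theorem 1.3.* Put $\eta=2/(\beta^2-1)$. For a constant $\rho>0$ chosen below, let
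$$\alpha=\sqrt{\rho/T},\qquad a=\sqrt{1-\alpha^2},\qquad v_t=\big(a,(-1)^t\alpha\big).$$
Condition on $\mathbf x_0$, and assume $\alpha|\mathbf x_{0,2}|\le\rho$, which holds with probability $1-o(1)$. Put $\theta=\mathbf x_{0,1}/a$ and $k_t=\sum_{s\le t}\delta_s$. Since $\alpha^2T=\rho$,
$$\big|\langle\mathbf x_{t-1},v_t\rangle-a^2(\theta+k_{t-1})\big|\le2\rho.$$

Give the edge $\{k,k+1\}$ of $\mathbb Z$ the weight $q_k=e^{-\eta a^2(\theta+k+1/2)^2}$. Then $q_k/q_{k-1}=e^{-2\eta a^2(\theta+k)}$. So, given the past, $k_t$ moves up from $k$ with probability within $\eta\rho$ of $q_k/(q_k+q_{k-1})$.

Because $k_t\equiv t\pmod2$, crossing the edge $\{k,k+1\}$ in either direction gives $(-1)^t\delta_t=(-1)^{k+1}$. Define
$$\kappa=\frac{\sum_k(-1)^{k+1}q_k}{\sum_kq_k},\qquad f_k=(-1)^{k+1}-\kappa,$$
and define $\Delta_k$ by
$$q_k\Delta_k=-q_kf_k-2\sum_{i<k}q_if_i=q_kf_k+2\sum_{i>k}q_if_i.$$
Using the first expression when $\theta+k+1/2\le0$, and the second otherwise, shows that $|\Delta_k|\le C_\beta$. Moreover,
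$$q_k(f_k+\Delta_k)+q_{k-1}(f_{k-1}-\Delta_{k-1})=0.$$

Let $V(0)=0$ and $V(k+1)-V(k)=\Delta_k$. The variables $(-1)^t\delta_t-\kappa+V(k_t)-V(k_{t-1})$ are bounded by $C_\beta$. By the last identity, their conditional means are at most $C_\beta\rho$ in absolute value. Their sum over $t\le T$ is $\mathbf w_{T,2}/\alpha-\kappa T+V(k_T)$, and $|V(k_T)|\le C_\beta|\mathbf w_{T,1}|$. By Azuma's inequality, with probability $1-o(1)$,
$$|\mathbf w_{T,2}|/\alpha+C_\beta|\mathbf w_{T,1}|\ge(|\kappa|-C_\beta\rho)T.\tag{16}$$

At $a=1$, the numerator of $\kappa$ is an analytic $2$-periodic function of $\theta$. Its Fourier coefficient at frequency $\pi$ is a nonzero multiple of $e^{-\pi^2/(4\eta)}$, so it vanishes only on a discrete set. Since $\mathbf x_{0,1}$ has a density and $a\to1$, there is $\kappa_0>0$, depending only on $\beta$ and $\delta$, such that $\Pr[|\kappa|\ge\kappa_0]\ge1-\delta/2$ for large $T$.

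Choose $\rho=\kappa_0/(2C_\beta)$. For large $T$, (16) gives $\|\mathbf w_T\|_\infty\ge\kappa_0\sqrt{\rho T}/4$ with probability at least $1-\delta$. □

The bias is modest but not tiny. For $\beta=2$, $a=1$ and $\theta=1/2$, we have $|\kappa|\approx0.049$.

## 5 CONCLUSION

The parity obstruction costs single-state walks a factor of order $\sqrt{\log T}$, and allowing a fraction $\zeta\in[1/T,1/2]$ of zeros reduces this factor to $\sqrt{\log(1/\zeta)}$. The self-balancing and Gaussian fixed-point walks are therefore optimal in this class, up to constants. The unadjusted logistic walk is not optimal, and no other fully signed function of the same inner product is.

Theorems 1.1 and 1.2 use a dimension that grows with $T$. They do not cover rules that inspect the time index or individual coordinates of the state. It remains open whether the lower bound holds in fixed dimension or for such rules, and whether two coupled states can replace the three of the Gaussian triplet walk.

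## A PROOFS OF THE AUXILIARY LEMMAS

*Proof of Lemma 2.1.* Part (a) is the two-constants theorem (Ransford, 1995, Section 4.3). In the disc of radius $4\rho$ slit along $[0,\rho]$, the slit has harmonic measure at least $c$ from every point of modulus at most $2\rho$.

For (b), part (a) gives $|f_1f_2|\le B^2\delta^c$ on the circle $|z|=2\rho$. By Jensen's formula, the mean of $\log|f_1|$ on this circle is at least $-\log8$. So the mean of the nonpositive subharmonic function $\log|f_2/B|$ is at most $\log(8B\delta^c)$. The Poisson kernel of the circle is at least $1/3$ for $|z|\le\rho$. Hence $|f_2|\le B(8B\delta^c)^{1/3}$ there. □

*Proof of Lemma 2.2.* We use the principle that random projections are nearly Gaussian (Diaconis & Freedman, 1984). Run $N=\lceil C\kappa/\delta^2\rceil$ independent orthogonal copies, with directions $u_i$ and outputs $\mathbf Z=(Z_1,\dots,Z_N)$. Take the direction $\sum_i\Theta_iu_i$, where $\Theta$ is independent and uniform on the unit sphere. The new output has the law of $\|\mathbf Z\|_2\Theta_1$.

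The density of $\Theta_1$ is symmetric and unimodal. So, for $0\le\rho\le\rho'$, the total variation distance between $\rho\Theta_1$ and $\rho'\Theta_1$ is at most $1-\rho/\rho'$. The distance between $\|\mathbf Z\|_2\Theta_1$ and $\tau\sqrt N\Theta_1$ is therefore at most
$$\mathbb E\Big|\frac{\|\mathbf Z\|_2^2}{N\tau^2}-1\Big|\le\sqrt{\kappa/N}.$$
The same estimate for Gaussian $Z_i$ shows that $\tau\sqrt N\Theta_1$ is within $\sqrt{3/N}$ of $\mathcal N(0,\tau^2)$. The fourth moment bound follows from $\mathbb E\|\mathbf Z\|_2^4\le2N^2\tau^4$ and $\mathbb E\Theta_1^4\le3/N^2$. The argument for displacements is identical. □

*Proof of Lemma 2.3.* Take $k=\lceil e^{C'\sqrt t}\rceil$ with $C'$ a large absolute constant. By (3), $|U_\lambda m(y)|\le2\lambda|y|/\tau$. Taylor's formula for $V(y)=(\tau^2+y^2)^2$ then gives $P_\lambda V\le(1+C\lambda^2/\tau)V$. Since $t/\tau\le10\sqrt t$,
$$\mathbb EV(Y_s)\le\tau^4e^{C\sqrt t}\qquad(s\le k).$$

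Put $q=1+\lambda^2a_1$, and write
$$Y_s=qY_{s-1}+\lambda\eta_s+\lambda r_s,\qquad r_s=U_\lambda m(Y_{s-1})-\lambda a_1Y_{s-1},$$
where $\eta_s$ is the $s$th sign minus its conditional mean. By (3) and the moment bound, $\|r_s\|_{L^2}\le\lambda^2e^{C\sqrt t}$ and $\mathbb E\eta_s^2\ge0.99$. Also $q>0$ and $q^s\le e^{10\sqrt t}$ for $s\le k$, because $|a_1|\le1/\tau$. Hence
$$Y_k=q^kY_0+\lambda\sum_{s=1}^kq^{k-s}\eta_s+\mathrm{err},\qquad\|\mathrm{err}\|_{L^2}\le t\lambda e^{C\sqrt t}\le0.01.$$
The martingale sum is orthogonal to $Y_0$.

If $|a_1|t\le1$, then $q^{k-s}\ge(1-1/k)^{k-1}\ge1/e$, so the martingale sum has $L^2$ norm at least $0.36\sqrt t$. This proves (a), and (b) in this case. If $|a_1|t>1$, then $|q^k-1|\ge1/2$, so $\|Y_k-Y_0\|_{L^2}\ge\tau/2-0.01\ge\tau/3$. □
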